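# Lifetime of feedback-controlled intermediate synchronization in the time-delayed Kuramoto model

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to the Ott–Antonsen reduction, mean-field feedback can hold identical time-delayed Kuramoto oscillators at an intermediate level of synchrony. We ask how long $N$ oscillators without self-coupling stay at that level. We work at weak coupling $\epsilon$, with the scaled delay $T=\epsilon\tau$ and the phase lag fixed, and assume explicit stability and nondegeneracy conditions. The Fourier modes of the Watanabe–Strogatz constants then drift at rates $\epsilon\Lambda_n/N$, which we obtain in closed form. If $\mu=\sup_n\operatorname{Re}\Lambda_n>0$ and $\epsilon\sqrt N\to0$, a randomly sampled population leaves the target level at a time asymptotic to $N\log N/(2\epsilon\mu)$. We prove that $\mu>0$ for the nonlinear feedback of Fujii *et al.* at moderate gain and any nonresonant $T$. We also prove it for every smooth static mean-field feedback at sufficiently small $T$, provided that the level is linearly stable in the pairwise approximation and the feedback does not exactly cancel the coupling field. For some feedbacks, $\mu$ is exponentially small in $1/T$.

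**A partially synchronized state is usually declared stable when it is stable in a reduced equation for the order parameter. For identical oscillators, this test leaves almost all directions neutral. We show that a coupling delay removes the neutrality, because no oscillator receives its own delayed signal. For broad classes of feedback and weak coupling, the controlled state is a long transient, and we compute its lifetime.**

## I. Introduction

Transmission delays change the collective behavior of coupled oscillators, for example by making synchrony and incoherence bistable [1]. Many of these effects are reproduced by delay-free models with higher-order interactions [2,3]. Fujii, Moriamé, Lucas, Nakao, and Carletti [4] combined such a model with the Ott–Antonsen (OA) ansatz [5] to design a feedback that stabilizes any intermediate value of the order parameter in the reduced equation. They observed these states in simulations of the delayed system.

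The oscillators in Ref. 4 are identical. In the higher-order model, they are all driven by the same first-harmonic field, so the $N-3$ constants of Watanabe and Strogatz (WS) are conserved [6,7]. The OA manifold corresponds to uniformly distributed constants [8]. The higher-order model therefore cannot tell whether the delayed system approaches this manifold or leaves it. The issue of attraction is noted and set aside in Appendix C of Ref. 2.

Weak violations of WS integrability have been studied in models without delay. Vlasov, Rosenblum, and Pikovsky [9] developed a perturbation theory in WS variables for heterogeneity and noise. Ronge, Zaks, and Pereira [10] averaged the drift of the constants under on-site higher harmonics. They proved that the splay configuration is a fixed point, and conjectured that it is generically hyperbolic. Clusella, Politi, and Rosenblum [11] numerically computed the spectrum of partial synchrony under biharmonic coupling and found exponentially decreasing real parts. To our knowledge, neither the transverse spectrum nor the lifetime of the delayed controlled state is known.

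In this work, we determine both in the weak-coupling limit. We follow the idea of averaging the WS constants [9,10], and make the estimates uniform in $N$. The key observation is that, in WS coordinates, the nonintegrable part of the delayed interaction has a single pole. This gives all growth rates explicitly, with no expansion in $\epsilon\tau$. A reversal of sign between low and high modes then yields an instability for general static feedback at small $\epsilon\tau$, under the conditions of Theorem 3.

Section II introduces the model and the assumptions. Section III derives the drift of the constants, Sec. IV gives the lifetime, and Sec. V determines the sign of the growth rate in two cases. Section VI concludes. The averaging estimates are proved in the Appendix.

## II. Time-delayed Kuramoto model and intermediate states

We consider the model of Ref. 4,

$$
\dot\theta_j=\omega_0+\frac{\epsilon}{N}\sum_{k\ne j}\sin\big(\theta_k(t-\tau)-\theta_j(t)\big)+\epsilon\,U(z)\sin\theta_j,\qquad z=\frac1N\sum_k e^{i\theta_k}=Re^{i\Psi}.
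\tag{1}
$$

The feedback $U$ is a real function, Lipschitz on $|z|\le1$ and smooth on $0<|z|<1$. Reference 4 uses $U=D(R)\cos\Psi$, and obtains intermediate states with $D=CR(R-E)$.

We fix $\omega_0>0$, $T=\epsilon\tau>0$, and $\alpha=\omega_0\tau \bmod 2\pi$. Thus, $\epsilon$ is made small by lengthening $\tau$ by whole periods. The stability diagrams of Ref. 4 are unchanged in this limit.

From now on, $t$ denotes $\epsilon$ times the original time, and $f^-(t)=f(t-T)$. Put $\phi_j=\theta_j-\omega_0t/\epsilon$, $z_j=e^{i\phi_j}$, and $Z=N^{-1}\sum_jz_j$. Adding and subtracting the term $k=j$ gives the exact equation

$$
\dot\phi_j=\operatorname{Im}(H\bar z_j)+\frac1N\operatorname{Im}\frac{e^{i\alpha}z_j}{z_j^-},\qquad
H=e^{-i\alpha}Z^--U\big(Ze^{i\omega_0t/\epsilon}\big)e^{-i\omega_0t/\epsilon}.
\tag{2}
$$

The average of $H$ over the fast phase is

$$
H_0=e^{-i\alpha}Z^--d(|Z|)Z,\qquad d(R)=\frac1{2\pi R}\int_0^{2\pi}U(Re^{ix})e^{-ix}\,dx .
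$$

For the feedback of Ref. 4, $d=D/(2R)$ is real.

The averaged OA equation is $\dot Z=(H_0-\bar H_0Z^2)/2$. An *intermediate state* is a solution $Z=R_*e^{i\Omega t}$ with $0<R_*<1$. With $k_\pm=(1\pm R_*^2)/2$, it is characterized by the existence of a real number $b$ such that

$$
e^{-i\vartheta}-d(R_*)=-ib,\qquad \Omega=-k_+b,\qquad \vartheta=\alpha+\Omega T .
\tag{3}
$$

For real $d$, Eq. (3) gives $d(R_*)=\cos\alpha+Tk_+\sin^2\alpha+O(T^2)$. This is the fixed-point condition of Ref. 4, apart from a term $Tk_-\cos^2\alpha$ caused by the input acting during the delay interval.

We define

$$
\nu=k_-b,\qquad g=R_*d'(R_*),\qquad \Delta(\lambda)=1-e^{-\lambda T}.
$$

Each oscillator slips past the mean field at the mean frequency $\nu$, as in self-organized quasiperiodicity [12]. Linearizing the OA equation in $\log|Z|$ and $\arg Z$ gives the characteristic matrix

$$
M(\lambda)=\begin{pmatrix}
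\lambda+k_-(\operatorname{Re}g+\Delta\cos\vartheta)& k_-\Delta\sin\vartheta\\
R_*^2b+k_+(\operatorname{Im}g-\Delta\sin\vartheta)&\lambda+k_+\Delta\cos\vartheta
\end{pmatrix}.
\tag{4}
$$

We use three assumptions.

- **(A1)** The state is linearly stable on the OA manifold: the only zero of $\det M$ in $\operatorname{Re}\lambda\ge0$ is a simple zero at $\lambda=0$.
- **(A2)** The state is nonresonant: $\nu T\notin\pi\mathbb Z$. In particular, $b\ne0$.
- **(A3)** Either $d(R_*)$ is real or $T\le1$.

The last assumption serves only to make every transverse mode visible in $R(t)$.

As initial data, we take $N$ trajectories of the infinite population,

$$
z_j(t)=e^{i\Omega t}\,\frac{R_*-e^{i(\nu t+\beta_j^0)}}{1-R_*e^{i(\nu t+\beta_j^0)}},\qquad -T\le t\le0 .
\tag{5}
$$

Independent uniform angles $\beta_j^0$ give a random sample of the intermediate state. Its *lifetime* at tolerance $\delta$ is

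$$
t_\delta=\inf\{t\ge0:\ |R(t)-R_*|\ge\delta\},
$$

which is $t_\delta/\epsilon$ in the original time.

Throughout, $N\ge3$ and $\kappa=\epsilon+(\log N)/N$. Constants in $O(\cdot)$ may depend on the feedback and the fixed parameters, but not on $N$, $\epsilon$, $t$, or the mode index. The symbol $O_P$ denotes a bound in probability.

## III. Averaged dynamics of the Watanabe–Strogatz constants

### A. Drift induced by the delay

We write

$$
z_j=e^{i(\chi+\sigma)}\frac{p-\zeta_j}{1-\bar p\zeta_j},\qquad p=re^{-i\sigma},\qquad \zeta_j=e^{i\beta_j},\qquad c_n=\frac1N\sum_j\zeta_j^n ,
\tag{6}
$$

and impose the usual constraint $c_1=0$. A geometric series gives

$$
Z=re^{i\chi}(1+y),\qquad y=-(1-r^2)\sum_{n\ge2}c_nr^{n-2}e^{in\sigma}.
\tag{7}
$$

We measure the distance from the OA manifold by the $\ell^2$ norm $|A|$ of the sequence

$$
A_n=R_*^{n-2}c_n,\qquad n\ge2 .
$$

Fix $R_*<r_0<r_1<R_*^{0.9}$, and put $h=H/(re^{i\chi})$.

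The data (5) have the form (6) with $(r,\chi,\sigma)=(R_*,\Omega t,\nu t)$. Their moments $c_n^0=N^{-1}\sum_je^{in\beta_j^0}$ need not satisfy the constraint. Replacing $\zeta_j$ by $(\zeta_j-v)/(1-\bar v\zeta_j)$ changes the moments to

$$
c_n=c_n^0-nv\,c_{n-1}^0+n\bar v\,c_{n+1}^0+O(n^2|v|^2).
\tag{8}
$$

If $c_1^0$ and $c_2^0$ are small, the inverse function theorem gives $v=O(|c_1^0|)$ with $c_1=0$. We use these coordinates on $[-T,0]$. There, the $\beta_j$ are constant and $(r,\chi,\sigma)$ change by $O(|c_1^0|)$.

**Lemma 1.** *As long as $|c_2|\le1/2$ and $R_*/2\le r\le r_0$, the coordinates can be continued with $c_1=0$ so that*

$$
\dot p=\frac{1-r^2}{2}hp+O(N^{-1}),\qquad \dot\chi=\frac{1+r^2}{2}\operatorname{Im}h+O(N^{-1}),
\tag{9}
$$

$$
\dot\beta_j=\frac1N\sum_{n\ge1}\operatorname{Im}\big(B_n\zeta_j^{-n}\big)+O(N^{-2}),
\tag{10}
$$

*where $B_1=O(1)$ and*

$$
B_n=e^{i(\alpha+\chi+\sigma-\chi^--\sigma^-)}\,\frac{1-(r^-)^2}{1-r^2}\,(p-p^-)^2(p^-)^{n-2},\qquad n\ge2 .
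\tag{11}
$$

*Proof.* From Eq. (6),

$$
|\zeta_j-p|^2\dot\phi_j=(1-r^2)\dot\beta_j+(\dot\chi+\dot\sigma)|\zeta_j-p|^2+2\operatorname{Im}\big[\dot p(\bar p-\bar\zeta_j)\big],
$$

$$
|\zeta_j-p|^2\operatorname{Im}(H\bar z_j)=2r^2\operatorname{Im}h-\operatorname{Im}\big[(h-r^2\bar h)p\bar\zeta_j\big].
$$

As $(\dot\chi+\dot\sigma,\dot p)$ varies, the last two terms of the first identity range bijectively over the real trigonometric polynomials of degree at most one in $\beta_j$. They equal the right-hand side of the second identity exactly when Eq. (9) holds without remainders.

Hence, by $O(N^{-1})$ corrections to the velocities in Eq. (9), we can arrange

$$
N\dot\beta_j=F_j+v_0+\operatorname{Im}(v_1\bar\zeta_j),\qquad F_j=\frac{|\zeta_j-p|^2}{1-r^2}\operatorname{Im}\frac{e^{i\alpha}z_j}{z_j^-},
$$

for any bounded $v_0\in\mathbb R$ and $v_1\in\mathbb C$. The condition $\dot c_1=0$ reads $v_1-\bar v_1c_2=-2iN^{-1}\sum_j\zeta_jF_j$. It determines a bounded $v_1$.

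It follows that $\beta_j^-=\beta_j+O(N^{-1})$. Therefore, $F_j=\operatorname{Im}F(\zeta_j)+O(N^{-1})$, where

$$
F(\zeta)=e^{i(\alpha+\chi+\sigma-\chi^--\sigma^-)}\,\frac{(\zeta-p)^2\,(1-\overline{p^-}\zeta)}{(1-r^2)\,\zeta\,(\zeta-p^-)} .
$$

The Laurent series of $F$ on the unit circle has no powers above $\zeta^1$. For $n\ge2$, the coefficient of $\zeta^{-n}$ is the residue of $\zeta^{n-1}F$ at $p^-$, which is Eq. (11). We choose $v_0$ to cancel the constant term and collect the first harmonics in $B_1$. ∎

### B. Growth rates

On the intermediate state, $B_n$ rotates at frequency $-n\nu$ and has zero mean. A nonzero $A_n$ produces a ripple in the mean field at frequency $n\nu$. The response to this ripple gives $B_n$ a nonzero mean.

For $n\ge2$, define the amplitude and phase responses $\xi_n,\eta_n$ by

$$
M(in\nu)\begin{pmatrix}\xi_n\\ \eta_n\end{pmatrix}=(n-1)\nu\begin{pmatrix}i\\1\end{pmatrix}.
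\tag{12}
$$

The matrix is invertible by (A1) and (A2). Set

$$
\begin{aligned}
L_n&=-2+\frac ib\Big[g\xi_n+\Delta(in\nu)e^{-i\vartheta}(\xi_n+i\eta_n)\Big]+\frac{R_*^2}{k_-}(\xi_n-1),\\
G_n&=\frac{k_+}{k_-}(\xi_n-1)+i\eta_n-1,\\
\Gamma_n&=L_n+(e^{in\nu T}-1)\Big[G_n+\frac in\cot\Big(\frac{\nu T}2\Big)L_n\Big].
\end{aligned}
\tag{13}
$$

The growth rates are

$$
\Lambda_n=n(1-R_*^2)R_*^{2n-2}\sin^2\Big(\frac{\nu T}{2}\Big)\,e^{i\vartheta}\Gamma_n,\qquad \mu=\sup_{n\ge2}\operatorname{Re}\Lambda_n .
\tag{14}
$$

Since $M(in\nu)=in\nu I+O(1)$, we have

$$
\xi_n=1+O(1/n),\qquad \eta_n=-i+O(1/n).
\tag{15}
$$

Thus, $\Gamma_n$ is bounded, $\Lambda_n\to0$, and $\mu\ge0$. Let $\Lambda=\operatorname{diag}(\Lambda_n)$, and let $W=2\pi/|\nu|$ be the slip period.

**Proposition 2.** *Assume (A1) and (A2). There are constants $a_0,K_0>0$ with the following property. If $\kappa,|c_1^0|,|c_2^0|\le a_0$ and $|A|\le a_0$ on $[0,t_0]$, then*

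$$
|R(t_0)-R_*|=O\big(|c_1^0|+|A(t_0)|^{0.9}+\kappa\big).
\tag{16}
$$

*If also $t_0\ge K_0\log N$, then, in $\ell^2$,*

$$
A(t_0+W)=e^{\Lambda W/N}A(t_0)+N^{-1}O\big(|A(t_0)|^{1.8}+\kappa\big).
\tag{17}
$$

*Moreover, for $t_0\le t\le t_0+W$ and $s(t)=\sigma(t_0)+\nu(t-t_0)$,*

$$
\frac{R(t)}{R_*}-1=-(1-R_*^2)\sum_{n\ge2}\operatorname{Re}\big[\xi_nA_n(t_0)e^{ins(t)}\big]+O\big(|A(t_0)|^{1.8}+\kappa\big).
\tag{18}
$$

The proof is given in the Appendix.

## IV. Lifetime under feedback control

**Theorem 1.** *Assume (A1)–(A3). There is $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$.*

*(a) Let the $\beta_j^0$ be independent and uniform, and let $N\to\infty$ with $\epsilon\sqrt N\to0$. If $\mu>0$, then*

$$
t_\delta=\frac{N}{2\mu}\big(\log N+O_P(1)\big).
\tag{19}
$$

*If $\mu=0$, then $t_\delta\ge N^{6/5}$ with probability tending to one.*

*(b) Let $\operatorname{Re}\Lambda_n=\mu>0$ and $\beta_j^0=2\pi j/N+q\sin(2\pi nj/N)$. There is a constant $K$ such that, whenever $K\kappa\le q\le1/K$,*

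$$
t_\delta=\frac N\mu\big(\log(1/q)+O(1)\big).
$$

Part (b) requires no relation between $\epsilon$ and $N$. Thus, the instability is also present at fixed small coupling for all large $N$.

*Proof.* Let $t_k=K_0\log N+kW$ for $k\ge0$, and write $A^k=A(t_k)$. By Eq. (10), $\dot A=O(N^{-1})$. Hence $A^0=A(0)+O(\kappa)$, and $A$ changes by $O(N^{-1})$ between consecutive $t_k$. Suppose first that $\mu>0$.

*Step 1: exponential growth.* We use the Duhamel argument familiar from nonlinear instability theory [13]. Put $\Theta_k=|A^0|e^{\mu kW/N}$. We claim that, for a small constant $\delta_1$, the conditions $\kappa\le\delta_1|A^0|$ and $\Theta_k\le\delta_1$ imply

$$
\big|A^k-e^{\Lambda kW/N}A^0\big|\le K_1\Theta_k\Big(\Theta_k^{0.8}+\frac{\kappa}{|A^0|}\Big)\le\frac{\Theta_k}4 .
\tag{20}
$$

Assume this for the earlier indices, so that $|A^j|\le2\Theta_j$ for $j<k$. By Eq. (17), the left-hand side is at most a constant times

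$$
\frac1N\sum_{j<k}e^{\mu(k-j)W/N}\big(\Theta_j^{1.8}+\kappa\big)=O\big(\Theta_k^{1.8}+\kappa e^{\mu kW/N}\big).
$$

This proves the first inequality, with $K_1$ independent of $\delta_1$. The second follows by taking $\delta_1$ small.

When $|c_1^0|$ and $\kappa$ are small compared with $\delta$, Eq. (16) now shows that no exit occurs until $\Theta_k$ reaches a constant depending on $\delta$. Therefore,

$$
t_\delta\ge\frac N\mu\Big(\log\frac1{|A^0|}-O(1)\Big).
\tag{21}
$$

*Step 2: every mode is visible in $R$.* Cramer's rule in Eq. (12) gives

$$
\xi_n=\frac{i(n-1)\nu\,\big[in\nu+(1-e^{-in\nu T})Q\big]}{\det M(in\nu)},\qquad Q=k_+\cos\vartheta+ik_-\sin\vartheta .
$$

If $T\le1$, the bracket is nonzero because $|Q|<1$ and $|1-e^{-in\nu T}|\le n|\nu|T$. If $d(R_*)$ is real, then $\operatorname{Im}Q=\nu$. A zero of the bracket would require $|Q+in\nu|=|Q|$, that is, $(n+1)^2=1$. In either case, Eq. (15) gives $\inf_n|\xi_n|>0$.

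Parseval's identity in Eq. (18) then yields a constant $c>0$ with

$$
\max_{[t_k,t_{k+1}]}|R-R_*|\ge c|A^k|-O\big(|A^k|^{1.8}+\kappa\big).
\tag{22}
$$

*Step 3: exit.* Let $P$ project onto the finitely many modes with $\operatorname{Re}\Lambda_n=\mu$. The other modes satisfy $\operatorname{Re}\Lambda_n\le\mu'$ for some $\mu'<\mu$.

Suppose that $|PA^0|\ge|A^0|/2$. At the last $k$ with $\Theta_k\le\delta_1$, Eq. (20) gives $\delta_1/8\le|A^k|\le2\delta_1$. Also, $\kappa\le\delta_1^2$. For small $\delta_1$, the right-hand side of Eq. (22) therefore exceeds a constant $\delta_0>0$. Consequently,

$$
t_\delta\le\frac N\mu\Big(\log\frac1{|A^0|}+O(1)\Big).
\tag{23}
$$

The same argument can be started at any $t_k$.

*Step 4: deterministic data.* In case (b), a Riemann-sum estimate and a Taylor expansion give, for $l\ge1$,

$$
c_l^0=-\frac{nq}2\,\mathbf 1_{l=n}+O(l^2q^2+l/N).
$$

By Eq. (8), for large $K$ the norm $|A^0|$ is comparable to $q$, and $|PA^0|\ge|A^0|/2$. Equation (23) gives the upper bound. Equation (21) gives the lower bound when $q$ is small compared with $\delta$, and otherwise that bound is trivial.

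*Step 5: random data.* In case (a), $\mathbb E|c_n^0|^2=1/N$, and each $\sqrt Nc_n^0$ tends in law to a nondegenerate complex Gaussian. By Eq. (8),

$$
A^0=(R_*^{n-2}c_n^0)_{n\ge2}+o_P(N^{-1/2}).
$$

Hence $\sqrt N|A^0|$, $\sqrt N|PA^0|$, and their reciprocals are bounded in probability, while $\kappa/|A^0|\to0$. Equation (21) gives the lower bound in Eq. (19).

For the upper bound, take the first $k$ with $\Theta_k\ge N^{-1/4}$. Then $t_k=(N/4\mu)(\log N+O_P(1))$, and the error in Eq. (20) is $o_P(\Theta_k)$. The slower modes contribute at most $e^{-(\mu-\mu')kW/N}\Theta_k=o_P(\Theta_k)$. Thus, $|PA^k|\ge|A^k|/2$ with probability tending to one, and $\log(1/|A^k|)=\frac14\log N+O_P(1)$. Applying Step 3 from $t_k$ completes the proof of Eq. (19).

Finally, let $\mu=0$. While $|A|\le N^{-5/18}$, Eq. (17) increases $|A|$ by at most $O(N^{-3/2})$ per step. The total increase up to time $N^{6/5}$ is $O(N^{-3/10})=o(N^{-5/18})$. Equation (16) then excludes an exit. ∎

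If the term $k=j$ were included in Eq. (1), the $\beta_j$ would be exactly constant. The proof of Eq. (16) would then keep $R$ close to $R_*$ forever. The finite lifetime is therefore caused by one missing term out of $N$.

## V. Instability of the controlled state

The sign of the growth rate is governed by

$$
m=2\cos\vartheta+\frac{\operatorname{Im}(ge^{i\vartheta})}{b}.
$$

For real $d$, we have $b=\sin\vartheta$ and $m=2\cos\vartheta+g$.

### A. Case I: arbitrary delay and moderate gain

**Theorem 2.** *Assume (A1) and (A2). If $m|b|<\sqrt3$, then $\operatorname{Re}\Lambda_n>0$ for infinitely many $n$. This holds for every feedback $D(R)\cos\Psi$ with $g<\sqrt3-1$. In particular, it holds for $D=CR(R-E)$ whenever $CR_*<2(\sqrt3-1)\approx1.46$.*

*Proof.* By Eqs. (13) and (15), $G_n=O(1/n)$ and

$$
\Gamma_n=-2+\frac ib\big[g+2e^{-i\vartheta}(1-e^{-in\nu T})\big]+O(1/n).
$$

Therefore,

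$$
\operatorname{Re}(e^{i\vartheta}\Gamma_n)=-m-\frac{2\sin(n\nu T)}{b}+O(1/n).
\tag{24}
$$

By (A2), the points $e^{in\nu T}$ are either dense on the circle or run through the roots of unity of some order at least three. In both cases, $\limsup_n[\pm\sin(n\nu T)]\ge\sqrt3/2$ for either sign. For orders three to five this is checked directly. For higher orders, some point lies within the angle $\pi/6$ of $\pm i$.

The upper limit of Eq. (24) is thus at least $\sqrt3/|b|-m>0$. For real $d$, we have $m|b|\le1+\max(g,0)$. For $D=CR(R-E)$, we have $g=CR_*/2$. ∎

### B. Case II: small delay and arbitrary feedback

We next show that, for small $T$, the instability cannot be removed by a larger fixed gain or a different shape of $U$.

**Theorem 3.** *Fix $U$ and $\alpha$, and let $R_0\in(0,1)$ satisfy*

$$
\operatorname{Re}d(R_0)=\cos\alpha,\qquad \operatorname{Re}d'(R_0)>0,\qquad d(R_0)\ne e^{-i\alpha}.
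\tag{25}
$$

*For all sufficiently small $T>0$, the level $R_0$ continues to an intermediate state that satisfies (A1)–(A3) and has $\mu>0$.*

*If, in addition, $d$ is real and $R_0d'(R_0)\le-\cos\alpha$, then there is a constant $K$ such that*

$$
e^{-K/T}\le\mu\le e^{-1/(KT)}
\tag{26}
$$

*for all sufficiently small $T$.*

The first two conditions in Eq. (25) say that $R_0$ is a linearly stable fixed point of the pairwise reduced equation. The third says that the averaged feedback does not exactly cancel the coupling field.

*Proof.* The implicit function theorem applied to Eq. (3) gives a smooth branch $(R_*,b)$ near $T=0$, with $b\ne0$. Thus, (A2) and (A3) hold for small $T>0$.

In $\operatorname{Re}\lambda\ge0$, we have $|\Delta|\le2$, so the zeros of $\det M$ lie in a fixed bounded set. As $T\to0$, the entire function $\det M(\lambda)/\lambda$ tends locally uniformly to $\lambda+k_-\operatorname{Re}g$. Since $\operatorname{Re}g>0$, (A1) follows.

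Let a superscript $\circ$ denote values at $T=0$. Equations (12) and (13) give

$$
\xi_n^\circ=\frac{i(n-1)b^\circ}{\operatorname{Re}g^\circ+inb^\circ},\qquad
L_n^\circ=-2+\frac{ig^\circ}{b^\circ}\xi_n^\circ+\frac{R_0^2}{k_-^\circ}(\xi_n^\circ-1).
$$

Since $|\Delta(in\nu)|\le n|\nu|T$, the matrix $M(in\nu)/(in\nu)$ differs from its value at $T=0$ by $O(T)$, uniformly in $n$. The latter has a uniformly bounded inverse. Hence $\xi_n$ and $\eta_n$ change by $O(T)$, and $L_n=L_n^\circ+O(nT)$. Moreover,

$$
(e^{in\nu T}-1)\frac in\cot\frac{\nu T}2=-2+O(nT),
$$

and the left-hand side is bounded. It follows that, uniformly in $n$ and small $T$,

$$
\Gamma_n=-L_n^\circ+O(nT),\qquad \Gamma_n=O(1).
\tag{27}
$$

As $n\to\infty$, $\operatorname{Re}(-e^{i\alpha}L_n^\circ)$ tends to $+m^\circ$. In Eq. (24), the same quantity appears with a minus sign. We use this reversal as follows.

- If $m^\circ>0$, Eq. (27) shows that some fixed mode grows for all small $T$.
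- If $m^\circ\le0$, then $m|b|<\sqrt3$ for small $T$, and Theorem 2 applies.

In both cases, $\mu>0$.

Now assume the additional conditions. Put $\gamma=g^\circ/\sin\alpha$ and $\tilde n=n+R_0^2/k_-^\circ$. Then $-L_n^\circ=1+\tilde n(\gamma+i)/(\gamma+in)$, so

$$
\operatorname{Re}(-e^{i\alpha}L_n^\circ)=\cos\alpha+\tilde n\,\frac{(\gamma^2+n)\cos\alpha+(n-1)g^\circ}{\gamma^2+n^2}\le\cos\alpha<0 .
$$

By Eq. (27), all modes with $n\le c/T$ are damped, for some $c>0$. The remaining modes satisfy $|\Lambda_n|=O(nR_*^{2n})$. This gives the upper bound in Eq. (26).

For the lower bound, note that $m<0$ and that the remainder in Eq. (24) is $O(1/(nT))$, uniformly for small $T$. Take a large constant $K_2$. We can choose $n\in[K_2/T,\,2K_2/T]$ with $-\sin(n\nu T)/b\ge1/(2|b|)$. For this mode, $\operatorname{Re}(e^{i\vartheta}\Gamma_n)\ge1/(2|b|)$, and Eq. (14) gives the bound. ∎

In the situation of Eq. (26), every fixed mode is damped once $T$ is small enough, and $\mu$ vanishes to all orders in $T$. A power series in $\epsilon\tau$ for the growth rates therefore misses the instability.

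### C. Numerical example

For real $d$ and $g>0$, (A1) has a simple sufficient condition. With $f=\Delta(\lambda)/\lambda$, Eq. (4) gives

$$
\frac{\det M}{\lambda}=\lambda\big[1+f\cos\vartheta+k_-k_+f^2\big]+k_-g\Big[1+f\Big(k_+\cos\vartheta-\frac{R_*^2\sin^2\vartheta}{g}\Big)\Big].
$$

In $\operatorname{Re}\lambda\ge0$, we have $|f|\le T$. Suppose that $T+T^2/4$ and $T|k_+\cos\vartheta-R_*^2\sin^2\vartheta/g|$ are both less than $1/\sqrt2$. Then both brackets have arguments in $(-\pi/4,\pi/4)$, which excludes a zero in this half-plane.

One simulation in Ref. 4 uses $\epsilon=0.1$, $\tau=2.9$, $\omega_0=\pi/2$, $(C,E)=(1.0,0.45)$, and $N=300$. Equation (3) gives $R_*\approx0.50$, $\nu\approx-0.376$, and $g\approx0.25$. The two quantities above are about $0.31$ and $0.28$, so (A1)–(A3) hold and Theorem 2 applies.

Evaluating Eq. (14) gives $\operatorname{Re}\Lambda_2\approx2.6\times10^{-4}$. With this rate, the leading term of Eq. (19) is about $3\times10^7$ in the original time, whereas that simulation ends at time $2000$. The figure is only indicative, because $\epsilon\sqrt N$ is not small for these parameters. We have not simulated Eq. (1).

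## VI. Conclusion

We obtained the transverse growth rates of feedback-controlled intermediate states in the weakly coupled time-delayed Kuramoto model. Under (A1)–(A3), a positive rate gives a random sample the lifetime $N\log N/(2\epsilon\mu)$ to leading order when $\epsilon\sqrt N\to0$. The rate is positive for the feedback of Ref. 4 at moderate gain, and for every feedback satisfying Eq. (25) at small $\epsilon\tau$. The higher-order model cannot exhibit this drift, because it conserves the WS constants exactly.

Our results concern the first departure from the target and do not identify the state reached afterward. They also leave open the random-sample law at fixed $\epsilon$ and the resonant cases $\nu T\in\pi\mathbb Z$. The factor $\sin^2(\nu T/2)$ in Eq. (14) suggests that tuning the feedback toward zero slip may prolong the controlled state.

## Appendix: Derivation of the averaged equation

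We prove Proposition 2. Define

$$
a(t)=\sum_{n\ge2}r_1^n|c_n(t)|.
$$

Since $|c_n|\le|c_n|^{0.9}$ and $r_1<R_*^{0.9}$, we have $a=O(|A|^{0.9})$. By Eq. (10), $\dot c_n=O(n/N)$, so $a$ has Lipschitz constant $O(N^{-1})$. For $r\le r_0$, the function $y$ and its first derivatives in $r$ and $\sigma$ are $O(a)$.

### 1. Bound on the collective variables

Let $\rho=\log(r/R_*)$, $x=\chi-\Omega t$, and $X=(\rho,x)$. We use the seminorm

$$
\|X\|_t=\sup_{[t-T,t]}|\rho|+\sup_{[t-T,t]}x-\inf_{[t-T,t]}x .
$$

Initially, $\|X\|_0=O(|c_1^0|)$.

The contribution of $H-H_0$ to Eq. (9) has the form $f(r,\chi,Z,\omega_0t/\epsilon)$, where $f$ is smooth and periodic with zero mean in its last argument. The other arguments have bounded velocities. This contribution is therefore the time derivative of an $O(\epsilon)$ function, plus $O(\epsilon)$. We absorb that function into $\rho,x,\sigma$. The resulting changes are covered by the remainders below.

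Put $w=\rho+ix+y$. By Eqs. (3) and (7),

$$
\frac{H_0}{re^{i\chi}}=-ib+h_1+O\big(\|X\|_t^2+a^2+\kappa\big),\qquad
h_1=-iby-e^{-i\vartheta}(w-w^-)-g\operatorname{Re}w .
$$

Up to remainders of the same order, Eq. (9) becomes

$$
\dot\rho=k_-\operatorname{Re}h_1,\qquad
\dot x=k_+\operatorname{Im}h_1-R_*^2b\rho,\qquad
\dot\sigma-\nu=-k_-\operatorname{Im}h_1-R_*^2b\rho .
\tag{28}
$$

The first two equations form a linear retarded system with characteristic matrix $M$, forced by $y$ and $y^-$.

By (A1), the only nondecaying solutions of the homogeneous system are the constants $(0,x)$, on which the seminorm vanishes. Spectral decomposition and variation of constants (Ref. 14, Chaps. 6 and 7) therefore give constants $K,\gamma_0>0$ such that a solution with forcing $f$ satisfies

$$
\|X\|_t\le Ke^{-2\gamma_0(t-t')}\|X\|_{t'}+K\int_{t'}^te^{-2\gamma_0(t-u)}|f(u)|\,du,\qquad t\ge t'.
\tag{29}
$$

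While $\|X\|_t$ is small, Gronwall's inequality absorbs the quadratic term and yields

$$
\|X\|_t=O\big(e^{-\gamma_0t}|c_1^0|+a(t)+\kappa\big).
\tag{30}
$$

Here we used the Lipschitz bound on $a$. For small $a_0$, continuity shows that this estimate and the hypotheses of Lemma 1 persist up to $t_0+W$. Together with Eq. (7), this proves Eq. (16).

### 2. Response to the ripple

Take $K_0=2/\gamma_0$ and $t_0\ge K_0\log N$. From now on, $a$, $A$, and $c_n$ without an argument are evaluated at $t_0$. Put

$$
Y_n=-(1-R_*^2)A_n,\qquad y_0(t)=\sum_{n\ge2}Y_ne^{ins(t)},\qquad J(t)=1+|t-t_0|.
$$

On $[t_0/2-T,\,t_0+W]$, Eq. (30) gives $\|X\|_t=O(J(a+\kappa))$. Integrating the last equation of (28) gives $\sigma-s=O(J^2(a+\kappa))$. Also, $c_n(t)-c_n=O(nJ/N)$. Consequently,

$$
y-y_0=O\big(J^2(a^2+\kappa)\big).
$$

Let $X_0$ be the $W$-periodic solution of zero mean of the linear system forced by $y_0$. It exists and is $O(a)$, because the matrices $M(in\nu)^{-1}$, $n\ge2$, are uniformly bounded. The difference $X-X_0$ solves the linear system with forcing $O(J^2(a^2+\kappa))$. Applying Eq. (29) from $t'=t_0/2$ gives

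$$
\|X-X_0\|_t=O(a^2+\kappa),\qquad t_0-T\le t\le t_0+W .
$$

On this interval, $\rho$, $x$, and $\sigma-s$ thus agree with their periodic linear responses up to $O(a^2+\kappa)$. The last two may also contain additive constants. The constant in $x$ plays no role, and that in $\sigma-s$ is $O(a+\kappa)$.

We express the coefficient of $e^{ins}$ in each response as a multiple of $Y_n/2$. The multiples for $y$, $\operatorname{Re}y$, and $\operatorname{Im}y$ are $2$, $1$, and $-i$. Denote those for $\operatorname{Re}w$ and $\operatorname{Im}w$ by $\xi_n$ and $\eta_n$. The multiples for $\rho$ and $x$ are then $\xi_n-1$ and $\eta_n+i$.

Substitution into the first two equations of (28) gives Eq. (12). Since $R/R_*-1=\operatorname{Re}w+O(a^2+\kappa)$, Eq. (18) follows.

We also need

$$
\ell=\rho-i(\sigma-s),\qquad G=ix+\log\frac r{1-r^2}.
$$

To linear order, $\dot\ell=k_-h_1+iR_*^2b\rho$ and $G=\text{const}+ix+(k_+/k_-)\rho$. Their multiples are therefore $L_n/n$ and $G_n$, as defined in Eq. (13).

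### 3. Average of the drift

Since $p=R_*e^{-is+\ell}$, Eq. (11) can be written exactly as

$$
B_n=-4e^{i\vartheta}e^{G-G^-}\sin^2\Big(\frac{\nu T+i(\ell-\ell^-)}2\Big)\,R_*^n\,e^{-in(s-\nu T)}e^{n\ell^-}.
$$

Taylor expansion, with $n^2r_0^n=O(r_1^n)$, gives

$$
B_n=-4e^{i\vartheta}\sin^2\Big(\frac{\nu T}2\Big)R_*^ne^{-in(s-\nu T)}
\Big[1+G-G^-+i\cot\Big(\frac{\nu T}2\Big)(\ell-\ell^-)+n\ell^-\Big]+O\big(r_1^n(a^2+\kappa)\big).
$$

Let $\langle\cdot\rangle$ denote the mean over $[t_0,t_0+W]$. It selects the $n$th harmonic of the bracket, so for $n\ge2$,

$$
\langle B_n\rangle=2(1-R_*^2)\sin^2\Big(\frac{\nu T}2\Big)R_*^ne^{i\vartheta}\Gamma_nA_n+O\big(r_1^n(a^2+\kappa)\big).
\tag{31}
$$

The main term is $O(R_*^{2n}|c_n|)$.

We now use Eq. (10) and freeze the moments over one period. This gives

$$
N\langle\dot c_n\rangle=\frac n2\sum_{l\ge1}\Big(\langle B_l\rangle c_{n-l}-\overline{\langle B_l\rangle}\,c_{n+l}\Big)+O(n^2/N),
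\tag{32}
$$

where $c_0=1$, $c_{\pm1}=0$, and $c_{-l}=\bar c_l$.

For $n=1$, the left-hand side vanishes. The terms with $l\ge2$ sum to $O(a^2+\kappa)$ by Eq. (31). Since $|c_2|\le1/2$, it follows that $\langle B_1\rangle=O(a^2+\kappa)$.

For $n\ge2$, multiply Eq. (32) by $R_*^{n-2}$. The main part of the term containing $c_0$ is $\Lambda_nA_n$. The terms with $l=1$ and all the remainders have total $\ell^1$ norm $O(a^2+\kappa)$.

Each remaining term is bounded by a constant times $nR_*^{n+2l}|c_l||c_k|$, where $k=|n\pm l|$ and $k,l\ge2$. We have $n+2l\ge k+l$ and $n\le k+l$. Each pair $(k,l)$ occurs at most three times. The sum of these terms over $n$ and $l$ is therefore at most a constant times

$$
\sum_{k,l\ge2}(k+l)R_*^{k+l}|c_k||c_l|=O(a^2).
$$

We conclude that

$$
A(t_0+W)=A(t_0)+\frac WN\Big[\Lambda A(t_0)+O(a^2+\kappa)\Big].
$$

Finally, $a^2=O(|A|^{1.8})$ and $I+\Lambda W/N=e^{\Lambda W/N}+O(N^{-2})$. This proves Eq. (17). ∎
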